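\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LC}{\mathrm{LCFS}}
\newcommand{\PS}{\mathrm{PS}}

\title{Temporary Control of the M/G/1 Queue: a Sharp Factor One Half\\
under Preemptive LCFS and a Counterexample under Processor Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

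\begin{abstract}
Kanavetas, Koopmans and Spieksma study the cost that an M/M/1 queue saves through one
exponentially distributed period of service rate control. We ask how much of this saving remains
when job sizes are not exponential. The queue starts in stationarity, holding costs are convex and
grow subexponentially, and costs are not discounted. Under preemptive last-come-first-served, the
optimal M/M/1 policy saves at least one half of the M/M/1 value, for every job size distribution
with the same mean. No policy guarantees a larger fraction, even if it observes all job sizes.
Processor sharing has the same stationary behaviour, but the guarantee fails. With constant job
sizes and an option to slow down, the M/M/1 policy can lose an arbitrarily large multiple of the
amount it was meant to save, while no threshold policy saves more than a fraction $1/e+o(1)$ of
that amount. For processor sharing we also construct a policy that observes job sizes and secures
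the fraction $\theta$, where $\theta$ is the infimum of the mean residual job size divided by the
mean job size.
\end{abstract}

\section{Introduction}

A server with an adjustable speed can trade the cost of service against the cost of congestion.
For the M/M/1 queue, Crabill~\cite{Crabill} and Lippman~\cite{Lippman} showed that this is done
best by comparing the queue length with a threshold. Job sizes are rarely exponential, but for
permanent control this often does not matter. Under preemptive last-come-first-served (LCFS) and
under processor sharing (PS), the stationary queue length depends on the job size distribution
only through its mean, also when the speed depends on the queue length~\cite{Kelly,Zachary}. Every
threshold policy therefore has exactly its M/M/1 average cost. Wierman et al.~\cite{Wierman} use
this \emph{insensitivity} in their study of speed scaling.

Kanavetas, Koopmans and Spieksma~\cite{KKS} introduced \emph{temporary} control, in which a second
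speed is available for a single exponential period. They show that a threshold policy is optimal
and approximate the total cost that it saves. In~\cite{KKS2} they use the saving from a stationary
start as a critical price, below which repeated control periods are worth buying. Both papers
assume exponential job sizes. A temporary intervention takes the queue out of equilibrium, so
insensitivity does not extend their conclusions to other distributions.

We determine how far these conclusions do extend, for a stationary start and non-discounted
costs. Our contributions are the following.
\begin{itemize}
\item Under LCFS, the optimal policy of~\cite{KKS} saves at least half of the M/M/1 value, for
every job size distribution with the same mean. No second moment is needed
(Theorem~\ref{thm:half}).
\item The constant $1/2$ cannot be raised by any policy, under LCFS or PS
(Theorem~\ref{thm:tight}). For LCFS we also find the supremum of the value over all job size
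distributions (Proposition~\ref{prop:sup}).
\item Under PS, the policy of~\cite{KKS} can lose an arbitrarily large multiple of the M/M/1 value.
Retuning the threshold cannot guarantee more than a fraction $1/e$ (Theorem~\ref{thm:fail}).
\item Under PS, policies that observe job sizes secure a fraction of the M/M/1 value given by the
smallest relative mean residual job size. For hyperexponential sizes this is the full value
(Theorem~\ref{thm:shadow}).
\end{itemize}
Temporary control thus separates two disciplines that permanent threshold control cannot tell
apart. We do not settle whether, under PS, policies that observe job sizes secure a constant
fraction for \emph{all} distributions.

The closest work that we know on the transient behaviour of these queues concerns a constant speed
and an empty start. Kitaev~\cite{Kitaev} determined the queue length under PS. Kella, Zwart and
Boxma~\cite{KZB} showed that its distribution at each time is the same under LCFS, and Fralix and
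Zwart~\cite{FZ} extended this to all symmetric disciplines. Davis, Massey and Whitt~\cite{DMW}
showed that insensitivity is lost in a loss system with time-varying input. In the heavy traffic
limits of Limic~\cite{Limic} and Gromoll~\cite{Gromoll}, the second moment of the job size sets the
time scale of the queue length. These limits suggest a factor two between constant and exponential
sizes, but they do not give inequalities for a controlled queue at a fixed load.

Several of our tools are known. Writing a cost difference in terms of the relative values of one
system is the Markov reward approach of van Dijk and Puterman~\cite{vDP}. Relative values for LCFS
with linear holding costs were derived by Hyyti\"a et al.~\cite{HPA}. For PS we use the
representation by a branching process~\cite{Grishechkin,Kitaev}, and for birth-death processes the
monotonicity theory of Keilson and Kester~\cite{KK}.

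\subsection*{Problem description}

Jobs arrive according to a Poisson process with rate $\lambda$. Their sizes are independent copies
of $S>0$, with distribution $G$ and mean $1$. The \emph{equilibrium size} $S_e$ has density
$\Prob(S>y)$, $y>0$. Under LCFS the server works on the most recent job, and interrupted jobs are
resumed later. Under PS it divides its speed equally over all jobs.

There are two speeds $0<\mu_1<\mu_2$, with cost rates $0=c_{\mu_1}<c_{\mu_2}$ that are also charged
in an empty system. Both speeds are available until an independent $\exp(\beta)$ distributed time
$T$. After $T$ the server uses a fixed speed $\mu\in\{\mu_1,\mu_2\}$ with $\rho=\lambda/\mu<1$. We
denote the other speed by $\nu$ and put
\[
\delta=\nu-\mu,\qquad c=c_\nu-c_\mu .
\]
Both numbers are positive for an option to speed up, and both are negative for an option to slow
down.

Holding $n$ jobs costs $h(n)$ per time unit. Call a function $f$ on $\N_0$ \emph{moderate} if
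$f(n)=O(\xi^n)$ for every $\xi>1$. The conditions of~\cite{KKS} on $h$ are in force throughout.
\begin{assumption}
The function $h$ is non-decreasing, convex, unbounded and moderate, with $h(0)=0$.
\end{assumption}

A state $x=(x_1,\dots,x_n)$ lists the residual sizes in order of arrival. Under PS the order is
ignored. We write $N(x)=n$ and $|x|=\sum_j x_j$, and $x\oplus y$ is the state after the arrival of a
job of size $y$. Let $\cE_n$ be the law of $n$ independent copies of $S_e$. At speed $\mu$, both
disciplines have the stationary distribution~\cite{Kelly,Zachary}
\[
\Pi=\sum_{n\ge0}\pi(n)\cE_n,\qquad \pi(n)=(1-\rho)\rho^n .
\]
The average holding cost is $\bar h=\sum_n\pi(n)h(n)$, and the average total cost is
$g=c_\mu+\bar h$.

A \emph{policy} $\phi$ chooses the speed $R_t$ for $t<T$. It may use the entire past, including job
sizes, and it may randomise. The \emph{threshold policy} $k\in\N_0$ uses only the number of jobs
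$n$: its speed is $r_n=\mu_1$ for $n\le k$ and $r_n=\mu_2$ for $n>k$.

Let $X_t$ be the controlled queue and $X^0_t$ the queue that always works at speed $\mu$, with
queue lengths $N_t$ and $N^0_t$. They have the same arrivals and the same initial state, drawn from
$\Pi$. With $R_t=\mu$ for $t\ge T$, the \emph{saved cost} is
\begin{equation}\label{eq:def}
s^\phi=\E\int_0^\infty\big(c_\mu+h(N^0_t)-c_{R_t}-h(N_t)\big)\,dt .
\end{equation}
We write $s^k_\LC(G)$ and $s^k_\PS(G)$ for threshold policies, and $s^*_\LC(G)$ and $s^*_\PS(G)$ for
the suprema over all policies. For exponential sizes, threshold $k$ saves the same amount
$s_M^k(\beta)$ under both disciplines. The value studied in~\cite{KKS} is
$s_M(\beta)=\max_k s^k_M(\beta)$, and we denote the optimal threshold found there by $i^*$. Our
question is: \textit{what fraction of $s_M(\beta)$ can be guaranteed, whatever the distribution
$G$?}

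Section~\ref{sec:rel} expresses the saved cost through relative values. Section~\ref{sec:lcfs}
proves the lower bound for LCFS, and Section~\ref{sec:tight} shows that it is tight.
Section~\ref{sec:ps} treats PS, and Section~\ref{sec:num} gives numerical examples. Two technical
verifications for PS are deferred to the appendices.

\section{Relative values and the saved cost}\label{sec:rel}

We will often compare two queues with the same arrivals. Suppose that the first is always at least
as fast as the second, and that it starts in the same state or empty. Then every job leaves the
first queue no later than the second. Under LCFS this holds because a job leaves as soon as it and
all later jobs have been completed. Under PS it holds because a queue with fewer jobs gives each of
them a larger share.

For PS the same argument gives more. Write $x\le x'$ if $x$ arises from $x'$ by shortening or
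deleting jobs. This order is preserved as long as the smaller queue is at least as fast. We refer
to these facts as \emph{monotonicity}. In particular, $h(N^0_t)-h(N_t)$ in~\eqref{eq:def} has a
constant sign.

\subsection{The queue with fixed speed}

Consider the queue at speed $\mu$, and let $\tau_0$ be the first time that it is empty. By the
renewal reward theorem, the expected time that a busy period spends with $n\ge1$ jobs is
\begin{equation}\label{eq:busy}
\pi(n)/(\lambda\pi(0))=\rho^{n-1}/\mu .
\end{equation}
Define the relative value $H$ and the marginal cost of work $D$ by
\begin{align}
H(x)&=\E_x\int_0^{\tau_0}\big(h(N^0_t)-\bar h\big)\,dt,\notag\\
\mu D(x)&=h(N(x))-\bar h+\lambda\,\E\big[H(x\oplus S)-H(x)\big].\label{eq:D}
\end{align}
Equation~\eqref{eq:busy} gives $D(\emptyset)=0$. The M/M/1 counterpart of $D$ is
\[
d(n)=\frac1\mu\sum_{i\ge0}\rho^i\big(h(n+i)-\bar h\big).
\]
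It is non-decreasing, unbounded and moderate, and it satisfies
\begin{equation}\label{eq:d}
d(0)=0,\qquad \mu d(n)=h(n)-\bar h+\lambda d(n+1).
\end{equation}
Let $x[w]$ be the state reached from $x$ after $w$ units of work without arrivals.

\begin{lemma}\label{lem:H}
Statements (a) and (b) hold for both disciplines.
\begin{itemize}
\item[(a)] For every moderate $f\ge0$ there is a moderate $\tilde f$ with
$\E_x\int_0^{\tau_0}f(N^0_t)\,dt\le|x|\tilde f(N(x))$. Moreover, $\E|H(x\oplus S)-H(x)|$ and $|D(x)|$
are bounded by a moderate function of $N(x)$.
\item[(b)] $H(x)-H(x[w])=\int_0^wD(x[u])\,du$ for $0\le w\le|x|$.
\item[(c)] Under LCFS, $H(x)=\sum_jx_jd(j)$ and $D(x)=d(N(x))$.
\item[(d)] Under PS, $D$ is non-decreasing for the order $\le$, and $\cE_n(D)=d(n)$ for all $n$.
\end{itemize}
Consequently, $D\ge0$ and $H\ge0$ under both disciplines.
\end{lemma}
\begin{proof}
Under LCFS, the job in position $j$ is served for a time $x_j/\mu$. This service is interrupted by
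$\rho x_j$ busy periods on average. By~\eqref{eq:busy}, the service and its interruptions together
spend an expected time $x_j\rho^i/\mu$ with $j+i$ jobs, for $i\ge0$. With~\eqref{eq:d}, this proves
(c), and (a) for LCFS. For PS, (a) and (d) are proved in Appendix~\ref{app:ps}.

For (b), condition on the first arrival. For $t\le|x|/\mu$,
\[
H(x)=e^{-\lambda t}H(x[\mu t])+\int_0^te^{-\lambda u}
\Big(h(N(x[\mu u]))-\bar h+\lambda\E H(x[\mu u]\oplus S)\Big)du .
\]
Hence $t\mapsto H(x[\mu t])$ is absolutely continuous, with derivative $-\mu D(x[\mu t])$.
\end{proof}

\begin{proposition}\label{prop:adv}
Under both disciplines and for every policy $\phi$, the saved cost is finite and
\begin{equation}\label{eq:adv}
s^\phi=\E\int_0^T\one_{\{R_t=\nu\}}\big(\delta D(X_t)-c\big)\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Fix $X_0=x$. Let $\tau$ be a stopping time with $\E_x\int_0^\tau f(N_t)\,dt<\infty$ for all moderate
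$f\ge0$. Between arrivals, $H(X_t)$ decreases at rate $R_tD(X_t)$ by Lemma~\ref{lem:H}(b).
By~\eqref{eq:D}, its jumps at arrivals have compensator $(\mu D(X_t)-h(N_t)+\bar h)\,dt$. All terms
are integrable by Lemma~\ref{lem:H}(a), so
\begin{equation}\label{eq:dynkin}
\E_x\int_0^\tau\big(h(N_t)-\bar h\big)dt
=H(x)-\E_xH(X_\tau)-\E_x\int_0^\tau(R_t-\mu)D(X_t)\,dt .
\end{equation}

Now let $\tau$ be the first time from $T$ onwards at which $X$ and $X^0$ are both empty. By
monotonicity, this is the time at which the larger queue empties. The number $K$ of arrivals before
$T$ is geometric and independent of their sizes $S_1,\dots,S_K$. Until $T$, both queues have at most
$N(x)+K$ jobs and at most $|x|+S_1+\dots+S_K$ work. By Lemma~\ref{lem:H}(a), $\tau$ therefore meets
the integrability condition for both queues.

The queues coincide after $\tau$. Subtracting their two instances of~\eqref{eq:dynkin} gives
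\[
\E_x\int_0^\infty\big(h(N^0_t)-h(N_t)\big)dt=\delta\,\E_x\int_0^T\one_{\{R_t=\nu\}}D(X_t)\,dt .
\]
The right-hand side is bounded in absolute value by a moderate function of $N(x)$. Integrate over
$\Pi$ and add the service costs.
\end{proof}

\subsection{Threshold policies for the M/M/1 queue}

Put $a(n)=\delta d(n)-c$. For a threshold $k$, put $a_k(n)=a(n)\one_{\{r_n=\nu\}}$. Write
$\Delta f(n)=f(n)-f(n-1)$, with $\Delta f(0)=0$. Let $Y_t$ be the birth-death process with
$Y_0\sim\pi$ and generator
\[
Qf(n)=\lambda\Delta f(n+1)-r_n\Delta f(n).
\]
Proposition~\ref{prop:adv} and Lemma~\ref{lem:H}(c) give
$s^k_M(\beta)=\int_0^\infty e^{-\beta t}\E a_k(Y_t)\,dt$. If $Y$ runs $C$ times as fast, this becomes
\begin{equation}\label{eq:scale}
\int_0^\infty e^{-\beta t}\,\E a_k(Y_{Ct})\,dt=\frac1C\,s^k_M(\beta/C).
\end{equation}

\begin{definition}
A threshold $k$ is \emph{profitable} if $a_k(n)\ge0$ for all $n$.
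\end{definition}

This notion does not involve $\beta$. For a profitable threshold, $\delta a_k(n)$ is non-decreasing
in $n$, and $s^k_M(\beta)$ is non-increasing in $\beta$.

We need the following known facts about the optimal M/M/1 saving $w(n)$ from $n$ initial jobs.
Subtracting the optimality equations with and without control in~\cite{KKS} gives
\begin{equation}\label{eq:opt}
\beta w(n)=\lambda\Delta w(n+1)-\mu\Delta w(n)+\max\{0,\ a(n)-\delta\Delta w(n)\}.
\end{equation}
The threshold $i^*$ is finite and attains the maximum for every $n$, where the second entry
corresponds to speed $\nu$ (\cite[Section~3]{KKS}, \cite[Proposition~2.1]{KKS2}). Furthermore,
$\delta\Delta w\ge0$ by \cite[Proposition~2.2]{KKS2}. So $a(n)\ge\delta\Delta w(n)\ge0$ wherever $i^*$
uses speed $\nu$. That is, \emph{$i^*$ is profitable}.

\begin{lemma}\label{lem:flux}
For every threshold, $t\ge0$ and $n\ge1$, the net downward flow
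$J_t(n)=r_n\Prob(Y_t=n)-\lambda\Prob(Y_t=n-1)$ satisfies $\delta J_t(n)\ge0$.
\end{lemma}
\begin{proof}
Birth-death processes are stochastically monotone~\cite{KK}, so $f(j)=\Prob(Y_t\ge n\mid Y_0=j)$ is
non-decreasing. Since $\lambda\pi(j-1)=\mu\pi(j)$,
\[
J_t(n)=-\frac{d}{dt}\Prob(Y_t\ge n)=-\sum_{j\ge0}\pi(j)Qf(j)
=\sum_{j\ge1}(r_j-\mu)\pi(j)\Delta f(j).
\]
Each $r_j-\mu$ equals $0$ or $\delta$.
\end{proof}

\section{The lower bound for LCFS}\label{sec:lcfs}

For general $G$ the queue length is not a Markov process. Nevertheless, the saved cost equals that
of a birth-death process, obtained from $Y$ by multiplying both rates between $n-1$ and $n$ by a
common factor $\gamma_n$. These factors are values of the function
\[
\gamma(\psi)=\frac{1-\E e^{-\psi S}}{1-\E e^{-\psi S_e}},\qquad \psi>0 .
\]
Recall that $\psi\,\E e^{-\psi S_e}=1-\E e^{-\psi S}$.

\begin{lemma}\label{lem:reduce}
For every threshold $k$ there are numbers $\psi_n\in[\beta/\mu_2,(\beta+\lambda)/\mu_1]$ and a
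moderate function $u$ such that $s^k_\LC(G)=\sum_n\pi(n)u(n)$ and, with $\gamma_n=\gamma(\psi_n)$,
\begin{equation}\label{eq:u}
\beta u(n)=a_k(n)+\lambda\gamma_{n+1}\Delta u(n+1)-r_n\gamma_n\Delta u(n),\qquad n\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let the threshold policy run forever, and put
\[
U(x)=\E_x\int_0^\infty e^{-\beta t}a_k(N_t)\,dt,\qquad u(n)=\cE_n(U).
\]
As $N_t$ is at most $N(x)$ plus the number of arrivals, $|U(x)|$ is bounded by a moderate function
of $N(x)$. Proposition~\ref{prop:adv} and Lemma~\ref{lem:H}(c) give
$s^k_\LC(G)=\sum_n\pi(n)u(n)$.

Let $\tau_n(y)$ be the time needed to give $y$ units of work to a job in position $n\ge1$ that is
currently in service. It does not depend on the jobs below. By the strong Markov property,
$\E e^{-\beta\tau_n(y)}$ is multiplicative in $y$, so it equals $e^{-\psi_ny}$ for some $\psi_n$. We
have $\tau_n(y)\ge y/r_n$, with equality if no job arrives. This gives the bounds on $\psi_n$. (The
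choice of $\psi_0$ is irrelevant.)

Let $v_n$ be the value of $U$ when the job in service is in position $n$ and has infinite size.
Until time $\tau_n(y)$, a job of size $y$ and an infinite job produce the same queue length. Hence,
for $N(x)=n-1$,
\[
U(x\oplus y)-U(x)=(1-e^{-\psi_ny})\big(v_n-U(x)\big).
\]
Average over $x\sim\cE_{n-1}$ and write $b_n=v_n-u(n-1)$. Then
\begin{align*}
\Delta u(n)&=(1-\E e^{-\psi_nS_e})\,b_n,\\
\E[U(x\oplus S)-U(x)]&=(1-\E e^{-\psi_nS})\,b_n=\gamma_n\Delta u(n),\\
\cE_n(\partial U/\partial x_n)&=\psi_n\,\E e^{-\psi_nS_e}\,b_n=\gamma_n\Delta u(n).
\end{align*}
Conditioning on the first arrival gives, for $N(x)=n$,
\[
\beta U(x)=a_k(n)+\lambda\E[U(x\oplus S)-U(x)]-r_n\,\frac{\partial U}{\partial x_n}(x),
\]
where the last term is absent for $n=0$. Averaging over $\cE_n$ yields~\eqref{eq:u}.
\end{proof}

\begin{lemma}\label{lem:gamma}
For all $\psi>0$ we have $1/\E S^2\le\gamma(\psi)\le2$. Moreover, $\gamma(\psi)\le1$ if and only if
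$\E e^{-\psi S}\ge1/(1+\psi)$.
\end{lemma}
\begin{proof}
The function $q(y)=1-e^{-\psi y}$ is increasing and concave, with $q(0)=0$. Since
$\E q(S_e)=\E\int_0^Sq(y)\,dy$,
\[
\tfrac12\E[Sq(S)]\le\E q(S_e)\le\E[Sq(S)] .
\]
Chebyshev's association inequality gives $\E[Sq(S)]\ge\E S\,\E q(S)=\E q(S)$, so $\gamma\le2$. Next,
$q(y)/y$ is decreasing. If $\E S^2<\infty$, the same inequality under the probability measure
$y\,G(dy)$ gives $\E[Sq(S)]\le\E S^2\,\E q(S)$, so $\gamma\ge1/\E S^2$. The last claim follows from
the formula for $\E e^{-\psi S_e}$.
\end{proof}

The factors $\gamma_n$ vary with $n$, so~\eqref{eq:u} is not a time change of the M/M/1 queue. The
next lemma shows that it can still be compared with one.

\begin{lemma}\label{lem:compare}
Let $k$ be profitable and $C>0$. If $\gamma_n\le C$ for all $n\ge1$, then
$s^k_\LC(G)\ge C^{-1}s^k_M(\beta/C)$. If $\gamma_n\ge C$ for all $n\ge1$, the reverse inequality
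holds.
\end{lemma}
\begin{proof}
Dynkin's formula applies to moderate functions of birth-death processes with bounded rates.
By~\eqref{eq:u}, $u$ is therefore the expected $\beta$-discounted integral of $a_k$ along the process
with birth rates $\lambda\gamma_{n+1}$ and death rates $r_n\gamma_n$. This process is stochastically
monotone and $\delta a_k$ is non-decreasing. Hence $\delta\Delta u\ge0$.

Rewrite~\eqref{eq:u} as
\[
(\beta-CQ)u(n)=a_k(n)+r_n(C-\gamma_n)\Delta u(n)-\lambda(C-\gamma_{n+1})\Delta u(n+1).
\]
Apply Dynkin's formula to $Y_{Ct}$ and collect the terms with $\Delta u(n)$.
With~\eqref{eq:scale} we obtain
\[
s^k_\LC(G)-\frac1C\,s^k_M(\beta/C)
=\int_0^\infty e^{-\beta t}\sum_{n\ge1}(C-\gamma_n)\,\Delta u(n)\,J_{Ct}(n)\,dt .
\]
By Lemma~\ref{lem:flux}, $\Delta u(n)J_{Ct}(n)\ge0$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:half}
Let $G$ be any distribution on $(0,\infty)$ with mean $1$, let $\mu\in\{\mu_1,\mu_2\}$, and let $k$ be
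a profitable threshold. Then
\[
s^k_\LC(G)\ \ge\ \tfrac12\,s^k_M(\beta/2)\ \ge\ \tfrac12\,s^k_M(\beta).
\]
In particular, the optimal M/M/1 policy satisfies $s^{i^*}_\LC(G)\ge\frac12s_M(\beta)$. Furthermore,
\begin{itemize}
\item[(a)] $s^k_\LC(G)\ge s^k_M(\beta)$ if $\E e^{-\psi S}\ge1/(1+\psi)$ for all $\psi>0$;
\item[(b)] $s^k_\LC(G)\le\E S^2\cdot s^k_M(\beta)$ if $\E S^2<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:gamma} and~\ref{lem:compare} with $C=2$, $C=1$ and $C=1/\E S^2\le1$, and use
that $s^k_M$ is non-increasing.
\end{proof}

\begin{remark}
The optimal M/M/1 threshold for the rate $\beta/2$ is also profitable. It guarantees
$\frac12s_M(\beta/2)$ for every $G$, and this amount can be computed with the methods of~\cite{KKS}.
By Jensen's inequality, the condition in (a) holds for all mixtures of exponential distributions.
\end{remark}

\section{Tightness of the lower bound}\label{sec:tight}

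To bound all policies from above, we consider a short period of very fast service.

\begin{theorem}\label{thm:tight}
Fix $\lambda<\mu=\mu_1$, $h$, $c_{\mu_2}$ and a distribution $G$ with $\E S^2<\infty$. Let
$\mu_2=\beta^2$ and $\beta\to\infty$. Then
\[
\frac{s^*_\LC(G)}{s_M(\beta)}\to\frac{\E S^2}{2},\qquad
\frac{s^*_\PS(G)}{s_M(\beta)}\to\frac{\E S^2}{2}.
\]
For $S\equiv1$ both limits are $1/2$, so no policy guarantees a larger constant than that of
Theorem~\ref{thm:half}.
\end{theorem}
\begin{proof}
Let $\Lambda=\sum_{j\ge1}\rho^jd(j)>0$. Under LCFS, Lemma~\ref{lem:H}(c) gives
\begin{equation}\label{eq:PiH}
\Pi(H)=\E S_e\cdot\Lambda=\tfrac12\E S^2\cdot\Lambda .
\end{equation}
For either discipline, couple $X^0$ with a queue at speed $\mu$ that starts empty and has length
$N^\emptyset_t\le N^0_t$. The two coincide once $X^0$ is empty. Applying~\eqref{eq:dynkin} to both at
that time gives
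\[
\Pi(H)=\int_0^\infty\big(\bar h-\E h(N^\emptyset_t)\big)dt .
\]
By~\cite{KZB}, the law of $N^\emptyset_t$ is the same under LCFS and PS for every $t$.
So~\eqref{eq:PiH} also holds under PS.

Equations~\eqref{eq:adv} and~\eqref{eq:dynkin}, with $\tau=T$, give for every policy
\begin{equation}\label{eq:atT}
s^\phi=\Pi(H)-\E H(X_T)+\E\int_0^T\big(\bar h-h(N_t)-c_{R_t}\big)dt\ \le\ \Pi(H)+\bar h/\beta .
\end{equation}
Now use threshold $0$, and write $T=T_1/\beta$ with $T_1\sim\exp(1)$. The state $X_T$ is empty if no
job arrives before $T$ and $|X_0|\le\beta T_1$. The probability of this event tends to $1$. For
$\beta\ge1$, the number of jobs and the work before $T$ are at most those of $X_0$ together with all
arrivals before $T_1$. By Lemma~\ref{lem:H}(a) and dominated convergence, both expectations
in~\eqref{eq:atT} tend to $0$.

Thus $s^0$ and $s^*$ both tend to $\frac12\E S^2\cdot\Lambda$, under either discipline. For
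exponential sizes $s_M(\beta)$ lies between them, so $s_M(\beta)\to\Lambda$.
\end{proof}

The theorem also shows that the M/M/1 model can underestimate the value by an arbitrarily large
factor. For fixed rates and costs, the value under LCFS remains bounded.

\begin{proposition}\label{prop:sup}
For all parameters, $\ \sup_G s^*_\LC(G)=\beta^{-1}\sum_n\pi(n)\max\{a(n),0\}$.
\end{proposition}
\begin{proof}
Monotonicity gives $a(N_t)\le a(N^0_t)$ for either sign of $\delta$. The upper bound now follows
from~\eqref{eq:adv}.

For the lower bound, let $k$ be the threshold that uses speed $\nu$ exactly where $a(n)>0$. Let $G$
be the gamma distribution with mean $1$ and shape $\alpha\downarrow0$. Then
$\E e^{-\psi S}=(1+\psi/\alpha)^{-\alpha}\to1$, and $\gamma\to0$ uniformly on
$[\beta/\mu_2,(\beta+\lambda)/\mu_1]$. So Lemma~\ref{lem:compare} applies with arbitrarily small $C$.
Let $C\downarrow0$ in~\eqref{eq:scale} and use Fatou's lemma.
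\end{proof}

\section{Processor sharing}\label{sec:ps}

\subsection{Failure of threshold policies}

Under PS, $D(x)$ agrees with $d(N(x))$ only on average. Slow service creates states that are far
from average, with many jobs of almost the same age. If sizes are constant, none of these jobs
leaves for a long time. The queue then keeps growing, by a factor of up to $e$, even after fast
service has resumed.

\begin{theorem}\label{thm:fail}
Let $S\equiv1$. For every $\eta>0$ there are rates with $\mu=\mu_2$ and a holding cost of the form
$h(n)=\max\{n-L,0\}$ such that $s_M(\beta)>0$,
\[
s^{i^*}_\PS(G)\le-\frac1\eta\,s_M(\beta),\qquad\text{and}\qquad
s^k_\PS(G)\le\Big(\frac1e+\eta\Big)s_M(\beta)\quad\text{for all }k\in\N_0 .
\]
\end{theorem}
\begin{proof}
Fix $0<\epsilon\le1/10$, let the integer $L$ tend to infinity, and take
\[
\lambda=1,\qquad\mu=\mu_2=1+\epsilon^2,\qquad\mu_1=L^{-2},\qquad\beta=\epsilon/L,\qquad c_{\mu_2}=1 .
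\]
Constants below may depend on $\epsilon$, but not on $L$ or $k$. We have $\bar h\to0$,
$a(n)=1-|\delta|d(n)\le1$, and
\begin{equation}\label{eq:dsmall}
d(n)\le\frac{\rho^{L-n}}{(1-\rho)^2},\qquad n\le L .
\end{equation}
Put $\kappa=(1+2\epsilon)e^{-\rho(1-\epsilon)}<1$.

\emph{The M/M/1 value.} Under threshold $\lfloor(1-\epsilon)L\rfloor$, Equation~\eqref{eq:dsmall}
gives $a(n)=1-o(1)$ uniformly over the slow states. With probability tending to $1$, there are too
few arrivals to leave these states before time $(1-2\epsilon)L$. As
$(1-2\epsilon)e^{-\epsilon}>1-3\epsilon$, for large $L$ we get
\begin{equation}\label{eq:sM}
(1-3\epsilon)L\le s_M(\beta)\le1/\beta=L/\epsilon .
\end{equation}

\emph{The M/M/1 threshold.} Let $z\in(0,1)$ solve $\lambda z+\mu/z=\lambda+\mu+\beta$. It is the
Laplace transform at $\beta$ of an M/M/1 busy period at speed $\mu$, so $w(i^*+1)=zw(i^*)$. Under
threshold $i^*$, the function $f(n)=z^n$ satisfies
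\[
(\beta-Q)f(n)\ge|\delta|(1-z)z^{n-1}\one_{\{n\le i^*\}},
\]
with equality for $n\ge1$. Let $\sigma$ be the expected time in slow states before $T$, starting
from $i^*$. Dynkin's formula gives $z^{i^*}\ge|\delta|(1-z)z^{i^*-1}\sigma$. Also $w(i^*)\le\sigma$,
because $a\le1$. Speed $\mu$ attains the maximum in~\eqref{eq:opt} at $i^*+1$, so
\[
a(i^*+1)\le|\delta|(1-z)w(i^*)\le z .
\]
Thus $|\delta|d(i^*+1)\ge1-z\ge\beta/(\beta+\mu)$. By~\eqref{eq:dsmall}, $i^*\ge L-O(\log L)$. In
particular, $i^*\ge\kappa L$ for large $L$.

\emph{Thresholds $k\ge\kappa L$ under PS.} Let $j=\lceil\kappa L\rceil$. Consider the event that the
queue starts empty, that the $j$th job arrives before time $2j$, and that $T>2j$. Its probability
tends to $(1-\rho)e^{-2\epsilon\kappa}>0$. On this event, at most $2j/L^2<\epsilon$ work is done before
the $j$th arrival. The queue then holds $j$ jobs with residual sizes above $1-\epsilon$.

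From that moment, the queue is at least as long as one that continues at speed $\mu$. Follow the
latter on the time scale $v$ of service received per job, so that $dt=Z(v)\,dv/\mu$ when it holds
$Z(v)$ jobs. No job leaves while $v\le1-\epsilon$. On this interval $Z$ is a Yule process with rate
$\rho$ and $Z(0)=j$, so $Z(v)/L\to\kappa e^{\rho v}$ in probability.

Choose $v_0\in(0,1-\epsilon)$ with $\kappa e^{\rho v_0}>1+\epsilon$. With probability tending to $1$,
$Z(v_0)\ge(1+\epsilon)L$ and $Z(1-\epsilon)\le2L$. The holding cost rate is then at least
$\epsilon L$ for a time of at least $(1-\epsilon-v_0)L/\mu$, all of it before time $4L$. Hence
$\E\int_0^{4L}h(N_t)\,dt\ge bL^2$ for a constant $b>0$. Since $\E h(N_t)\ge\bar h$ for all $t$,
\begin{equation}\label{eq:high}
s^k_\PS(G)\le L/\epsilon+4L\bar h-bL^2 .
\end{equation}

\emph{Thresholds $k<\kappa L$ under PS.} Slow service can only increase the holding costs. The
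saved cost is therefore at most the expected time $\sigma'$ spent at speed $\mu_1$. If $|X_t|>k$,
then $N_t>k$ and the speed is $\mu$. So the continuous process $|X_t|-|X^0_t|$ never exceeds $k$, and
$\E|X_T|\le k+O(1)$. Counting the work that arrives and the work that is done before $T$ gives
\[
\E|X_T|\ge(\lambda-\mu)/\beta+(\mu-\mu_1)\sigma' .
\]
For large $L$ we have $\mu-\mu_1\ge1$, and thus
\begin{equation}\label{eq:low}
s^k_\PS(G)\le\sigma'\le(\kappa+\epsilon)L+O(1).
\end{equation}

Finally, $(\kappa+\epsilon)/(1-3\epsilon)\to1/e$ as $\epsilon\downarrow0$. Take $\epsilon$ small and
then $L$ large. Both claims follow from \eqref{eq:sM}, \eqref{eq:high} and~\eqref{eq:low}.
\end{proof}

\subsection{Lower bounds for policies that observe job sizes}

The example suggests that the threshold should not be applied to the actual queue. We apply it to a
simulated \emph{shadow queue}, in which job sizes are adjusted so that the residual sizes keep their
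equilibrium law. Define
\[
\theta=\inf\big\{\E[S-y\mid S>y]\ :\ y\ge0,\ \Prob(S>y)>0\big\}\in[0,1].
\]
Let $\pi_k(n)\propto\prod_{j=1}^n\lambda/r_j$ be the stationary queue length distribution under
permanent use of threshold $k$. Let $g_k$ be the corresponding average cost and $g^*=\inf_kg_k$.

We need a form of the partial balance property that underlies
insensitivity~\cite{Kelly,Zachary}. Its proof is in Appendix~\ref{app:balance}. Let $\cF_n$ be the law
of $x\oplus S$ with $x\sim\cE_{n-1}$.

\begin{lemma}\label{lem:balance}
Let $n\ge1$ and $y\sim\cF_n$, and let $\ell(y)=n\min_iy_i$ be the work done under PS until the first
departure. Then $\cE_n(f)=\E\int_0^{\ell(y)}f(y[u])\,du$ for bounded measurable $f$, and
$y[\ell(y)]\sim\cE_{n-1}$.
\end{lemma}

\begin{theorem}\label{thm:shadow}
Let $\mu\in\{\mu_1,\mu_2\}$. For every $G$ we have $s^*_\PS(G)\ge(g-g^*)/\beta$. If $\theta>0$, then
also
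\[
s^*_\PS(G)\ \ge\ \theta\,s_M(\theta\beta)\ \ge\ \theta\,s_M(\beta).
\]
\end{theorem}
\begin{proof}
Suppose first that $\theta>0$. Fix a threshold $k$ and put $C=1/\theta$,
$p_t(n)=\Prob(Y_{Ct}=n)>0$ and $j_t(n)=J_{Ct}(n)$.

Let $S'$ have law $\theta G$ on $(0,\infty)$ and an atom of mass $1-\theta$ at $0$. The definition of
$\theta$ gives $\Prob(S_e>y)\ge\theta\,\Prob(S>y)$ for all $y\ge0$, so we can couple $S'\le S_e$. We
use versions of the conditional laws that respect this order everywhere.

The shadow queue $X'$ starts at $X_0$ and receives the same arrivals as $X$. Both are served by PS
at speed $r_{N(X'_t)}$. We describe the policy as if control were never lost. The shadow queue is
adjusted as follows.
\begin{itemize}
\item Let $\delta>0$, so that $0\le j_t(n)\le r_np_t(n)$ by Lemma~\ref{lem:flux}. While $X'$ has
$n\ge1$ jobs, a uniformly chosen job is shortened at rate $Cj_t(n)/p_t(n)$. Its residual size $y$ is
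replaced by a sample of $S'$ given $S_e=y$. Size $0$ means deletion.
\item Let $\delta<0$, so that $0\le-j_t(n)\le\lambda p_t(n-1)$. While $X'$ has $n-1$ jobs, an arriving
job is lengthened with probability $|j_t(n)|/(\lambda p_t(n-1))$. Its size $y$ is replaced by a
sample of $S_e$ given $S'=y$. In addition, fictitious jobs arrive at rate $(C-1)|j_t(n)|/p_t(n-1)$,
with sizes distributed as $S_e$ given $S'=0$.
\end{itemize}
All these rates are bounded. By monotonicity, $X'_t\le X_t$ in the first case and $X'_t\ge X_t$ in
the second. In both cases Lemma~\ref{lem:H}(d) gives
\begin{equation}\label{eq:dom}
\delta D(X_t)\ge\delta D(X'_t).
\end{equation}

We claim that $X'_t$ has law $m_t=\sum_np_t(n)\cE_n$. Let $B_t$ be the generator of the arrivals and
adjustments. In both cases the construction gives
\begin{equation}\label{eq:jumps}
m_tB_t=\sum_{n\ge1}\Big(\lambda p_t(n-1)(\cF_n-\cE_{n-1})
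+j_t(n)\big(\cF_n+(C-1)\cE_{n-1}-C\cE_n\big)\Big).
\end{equation}
Let $\Phi_t$ be the deterministic flow of service at the speeds $r_n$, departures included. For
bounded measurable $f$ and $y\sim\cF_n$, Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:flow}
\cE_n(f\circ\Phi_t)=r_n\E\int_t^{t+\ell(y)/r_n}f(\Phi_uy)\,du
=\cE_n(f)+r_n\int_0^t(\cE_{n-1}-\cF_n)(f\circ\Phi_u)\,du .
\end{equation}
Service thus contributes $\sum_{n\ge1}r_np_t(n)(\cE_{n-1}-\cF_n)$. When this is added
to~\eqref{eq:jumps}, the terms with $\cF_n$ cancel by the definition of $j_t(n)$. What remains is
\[
\sum_{n\ge1}Cj_t(n)(\cE_{n-1}-\cE_n)=\sum_{n\ge0}\frac{dp_t(n)}{dt}\,\cE_n .
\]
By~\eqref{eq:flow}, the Lipschitz function $u\mapsto m_u(f\circ\Phi_{t-u})$ therefore has derivative
$m_uB_u(f\circ\Phi_{t-u})$ almost everywhere. Hence
\[
m_t(f)=m_0(f\circ\Phi_t)+\int_0^tm_uB_u(f\circ\Phi_{t-u})\,du .
\]
The law of $X'_t$ satisfies the same equation, since $f(\Phi_{t-u}X'_u)$ changes only at arrivals and
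adjustments. The operators $B_u$ are uniformly bounded, so Gronwall's inequality in total variation
proves the claim.

Now \eqref{eq:adv}, \eqref{eq:dom}, Lemma~\ref{lem:H}(d) and~\eqref{eq:scale} show that this policy
saves at least
\[
\int_0^\infty e^{-\beta t}\sum_np_t(n)a_k(n)\,dt=\theta\,s^k_M(\theta\beta).
\]
Maximise over $k$. As $i^*$ is profitable, $s_M(\theta\beta)\ge s^{i^*}_M(\theta\beta)\ge s_M(\beta)$.

For general $G$, adjust the shadow queue only at time $0$. The ratio $\pi_k(n)/\pi(n)$ is
non-increasing if $\delta>0$ and non-decreasing if $\delta<0$. We can therefore obtain
$X'_0\sim\sum_n\pi_k(n)\cE_n$ from $X_0$ by deleting uniformly chosen jobs in the first case, and by
adding jobs of equilibrium size in the second. The computation above, with $p_t=\pi_k$ and $j_t=0$,
shows that $X'$ is stationary. Inequality~\eqref{eq:dom} still holds, so the policy saves at least
$\beta^{-1}\sum_n\pi_k(n)a_k(n)$. By~\eqref{eq:d} and $\lambda\pi_k(n-1)=r_n\pi_k(n)$, this equals
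$(g-g_k)/\beta$.
\end{proof}

\begin{remark}
We have $\theta=1$ for all distributions that are new worse than used in expectation, such as
hyperexponential distributions. For the Erlang distribution with $m$ phases, $\theta=1/m$. For
bounded job sizes $\theta=0$, and only the bound $(g-g^*)/\beta$ remains. By
Theorem~\ref{thm:tight}, the infimum of $s^*_\PS(G)/s_M(\beta)$ over all instances is at most $1/2$.
We have not proved that it is positive.
\end{remark}

\section{Computational results}\label{sec:num}

Ratios close to $1/2$ also occur when the two speeds are comparable. Consider LCFS with
$\mu=\mu_1$, $h(n)=n$ and threshold $0$, so that $d(n)=n/(\mu-\lambda)$. All $\psi_n$, $n\ge1$, are
equal to the positive root $\psi$ of the busy period equation
$\mu_2\psi=\beta+\lambda(1-\E e^{-\psi S})$. The process in~\eqref{eq:u} is then $Y_{\gamma(\psi)t}$.
Put $z=\E e^{-\psi S_e}$ and $\rho_2=\lambda/\mu_2$. Dynkin's formula for the functions $z^n$ and $n$
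gives
\[
\beta s^0_\LC(G)=\frac{\delta}{\mu-\lambda}
\Big(\frac{\rho}{1-\rho}-\frac{\rho z}{1-\rho z}+\frac{\rho_2z}{1-\rho_2z}\Big)
-c\Big(1-\frac{(1-\rho)(1-\rho_2z)}{1-\rho z}\Big).
\]
Table~\ref{tab} evaluates this formula for three instances in which threshold $0$ is profitable.

\begin{table}[h]
\centering
\caption{Saved costs under LCFS and threshold $0$, for $\mu=\mu_1=1$, $\mu_2=2$, $c_{\mu_2}=1$ and
$h(n)=n$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
\multicolumn{2}{|c|}{Parameters}&M/M/1&\multicolumn{2}{c|}{$s^0_\LC(G)/s^0_M(\beta)$}\\
\hline
$\lambda$&$\beta$&$s^0_M(\beta)$&Constant sizes&Gamma sizes, shape $0.1$\\
\hline
0.9&0.02&$1.05\cdot10^3$&0.71&2.34\\
0.99&0.001&$9.88\cdot10^5$&0.57&3.61\\
0.999&0.00003&$1.00\cdot10^9$&0.52&4.73\\
\hline
\end{tabular}
\end{table}

In each row, the three job size distributions have the same average cost under every permanent
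threshold policy. Yet in the last row their savings from one control period differ by a factor of
about nine.

\appendix

\section{Verification of partial balance}\label{app:balance}

We prove Lemma~\ref{lem:balance}. Let $(A,V)$ be the age and residual size of a job in equilibrium,
that is,
\[
\E f(A,V)=\E\int_0^Sf(u,S-u)\,du .
\]
This law is symmetric, and both marginals are the law of $S_e$. A change of variable shows that,
for $v>0$,
\begin{equation}\label{eq:shift}
\E\big[f(A-v,V+v);\,A>v\big]=\E\big[f(A,V);\,V>v\big].
\end{equation}

Take $n$ independent pairs $(A_i,V_i)$ and let $v=\min_iA_i$, which is almost surely attained once.
Form the unordered collection $\omega=\{(A_i-v,V_i+v)\}$, and let $y$ be its residual sizes. Let $P$
be the law of a collection consisting of one pair $(0,S)$ and $n-1$ independent copies of $(A,V)$.
Sum over the $n$ possible minimisers and apply~\eqref{eq:shift} to the other pairs. This shows that
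$(\omega,v)$ has law
\[
P(d\omega)\;n\,\one_{\{0<v<\min_iy_i\}}\,dv .
\]
Under $P$ we have $y\sim\cF_n$. Since $\{V_i\}=y[nv]$ has law $\cE_n$, the first claim follows.

Now weight the law of the $n$ pairs by $1/\ell(y)$. Under the weighted law, $\omega$ has law $P$. So
$y\sim\cF_n$, and the $n-1$ non-zero numbers $A_i-\min_jA_j$ have law $\cE_{n-1}$. The weight is
invariant under exchanging all ages with the residual sizes, because
$\ell(y)=n(\min_iA_i+\min_iV_i)$. Hence the non-zero numbers $V_i-\min_jV_j$ also have law
$\cE_{n-1}$. They form the state $y[\ell(y)]$. \qed

\section{The relative values under processor sharing}\label{app:ps}

We prove parts (a) and (d) of Lemma~\ref{lem:H} for PS. Change time by $dv=\mu\,dt/N^0_t$ until the
queue is empty. A job of size $y$ then lives for a time $y$, and arrivals occur at rate $\rho$ per
job present. Assigning each arrival to a uniformly chosen parent turns the queue into a branching
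process~\cite{Grishechkin,Kitaev}.

Let $Z^y(v)$ be the size at time $v$ of the family of a job of size $y$. Let $Z^x=\sum_iZ^{x_i}$,
with independent terms, and let $Z^S$ be an independent family of a job of random size $S$. Then
\begin{equation}\label{eq:lamperti}
\E_x\int_0^{\tau_0}f(N^0_t)\,dt=\frac1\mu\,\E\int_0^\infty Z^x(v)f(Z^x(v))\,dv .
\end{equation}
By~\eqref{eq:busy}, $\int_0^\infty\Prob(Z^S(v)=n)\,dv=\rho^{n-1}/n$ for $n\ge1$.

\begin{proof}[Proof of (a)]
Let $1<\zeta<1/\rho$ and
\[
b_\zeta=\int_0^\infty\E\big[\zeta^{Z^S(v)};\,Z^S(v)>0\big]dv
=\sum_{n\ge1}\frac{\rho^{n-1}\zeta^n}{n}<\infty .
\]
The children of a job form a Poisson process. The exponential formula gives, for all $y$ and $v$,
\[
\E\zeta^{Z^y(v)}\le\zeta\exp\Big(\sum_{n\ge1}\frac{\rho^n(\zeta^n-1)}n\Big)
=\frac{\zeta(1-\rho)}{1-\rho\zeta}=:M_\zeta .
\]
If $Z^x(v)>0$, then an initial job is alive, or the family of a child of an initial job is alive.
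These children form a Poisson process of total mass $\rho|x|$. A union bound and the Mecke formula
give
\[
\int_0^\infty\E\big[\zeta^{Z^x(v)};\,Z^x(v)>0\big]dv\le|x|\,M_\zeta^{N(x)}(1+\rho b_\zeta).
\]
For moderate $f$ we have $nf(n)=O(\zeta^n)$, and $M_\zeta\downarrow1$ as $\zeta\downarrow1$.
With~\eqref{eq:lamperti}, this proves the first claim.

Put $F(n)=n(h(n)-\bar h)$. Then
\begin{equation}\label{eq:incr}
H(x\oplus y)-H(x)=\frac1\mu\,\E\int_0^\infty\big(F(Z^x(v)+Z^y(v))-F(Z^x(v))\big)dv .
\end{equation}
There is a constant $K_\zeta$ with $|F(m+n)-F(m)|\le K_\zeta\zeta^{m+n}\one_{\{n>0\}}$. Hence
$\E|H(x\oplus S)-H(x)|\le K_\zeta b_\zeta M_\zeta^{N(x)}/\mu$. The bound on $D$ follows
from~\eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of (d)]
The function $F$ is convex. For $x\le x'$ the families can be coupled so that $Z^x\le Z^{x'}$.
So~\eqref{eq:incr} is non-decreasing in $x$, and by~\eqref{eq:D} the same is true of $D$. In
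particular $D\ge D(\emptyset)=0$. Part (b), whose proof needs only (a), then gives $H\ge0$.

Let $x\sim\cE_{n-1}$, $y=x\oplus S$ and $x'=y[\ell(y)]$. Lemma~\ref{lem:balance} and part (b) give
\[
\cE_n(D)=\E\big[H(y)-H(x')\big]=\E\big[H(x\oplus S)-H(x)\big]+\E\big[H(x)-H(x')\big].
\]
The first two differences are integrable, so the third is as well. The states $x$ and $x'$ have the
same law, so $\E[\min\{H(x),m\}-\min\{H(x'),m\}]=0$ for every $m$. By dominated convergence the last
term above is zero, even if $H(x)$ is not integrable.

Averaging~\eqref{eq:D} over $\cE_{n-1}$ now yields
\[
\mu\,\cE_{n-1}(D)=h(n-1)-\bar h+\lambda\,\cE_n(D),\qquad\cE_0(D)=0 .
\]
This is the recursion~\eqref{eq:d}, so $\cE_n(D)=d(n)$.
\end{proof}

\end{document}
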